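# The Statistical Limit of Value Iteration in Offline Reinforcement Learning with Linear Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for *offline reinforcement learning* in linear Markov decision processes measure the coverage of a policy in two ways. One is the expected norm $J$ of its feature vector. The other is the smaller norm $M$ of its expected feature vector. With $K$ episodes in dimension $d$, Yin et al. (2022) bound the suboptimality of variance-aware pessimistic value iteration by $\widetilde O(\sqrt d\,J/\sqrt K)$. They also state that a modified bonus replaces $J$ by $M$ when the features are non-negative.

We determine how far such an improvement can go. Consider all algorithms that compute the stage-$h$ policy from the data of stages $h,\dots,H$. For large $K$ and over a wide parameter range, their minimax suboptimality is, up to universal constants,
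$$\frac{\sqrt d\,M+\sqrt{\min\{d,\log(1/\kappa)\}}\;J}{\sqrt K},$$
where $\kappa$ bounds the smallest eigenvalue of the feature covariance from below. The lower bound uses non-negative features, so the stated improvement is false and no other bonus can restore it. The upper bound comes from a new *calibrated* value iteration whose bonus multiplier is logarithmic for every action space. Under single-policy concentrability, it reduces the dimension dependence of value iteration from $d$ to $\sqrt d$.

## 1 Introduction

*Offline reinforcement learning* (offline RL) asks for a good policy given only episodes logged by a behavior policy $\mu$. In a linear Markov decision process (MDP), the standard method is *pessimistic value iteration* (Jin et al., 2021). It sweeps once from the last stage to the first, fitting a regression and subtracting an uncertainty bonus at each stage.

Yin et al. (2022) weight these regressions by estimated variances. Let $\Lambda_h$ be the variance-weighted feature covariance of one episode. Their guarantees are expressed through the empirical versions of
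$$J(\pi)=\sum_{h=1}^H\mathbb E_{\pi,h}\|\phi\|_{\Lambda_h^{-1}},\qquad M(\pi)=\sum_{h=1}^H\big\|\mathbb E_{\pi,h}\,\phi\big\|_{\Lambda_h^{-1}}.\tag{1}$$
Their Theorem 3.2 gives the algorithm VAPVI the leading term $\sqrt d\,J(\pi^\star)/\sqrt K$. Their lower bound, Theorem 3.5, has order $\sqrt d\,M(\pi^\star)/\sqrt K$. The ratio $J/M$ can be arbitrarily large. To close this gap, their Theorem 3.3 states that a second value iteration, VAPVI-I, attains the smaller quantity when $\phi\ge0$. Two points need examination.

- The mean feature at stage $h$ depends on the earlier transitions. A backward sweep fixes its stage-$h$ policy before it has looked at them. It is not evident that such a method can benefit from cancellations in $\mathbb E_{\pi,h}\phi$.
- The factor $\sqrt d$ in front of $J$ pays for a confidence bound that holds at all actions at once. Value iteration needs a valid bound only for the action distribution it finally selects, so this factor may be wasteful.

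These points lead to the following question.

***What is the best guarantee that any backward sweep can achieve in an offline linear MDP?***

### 1.1 Related works

**Pessimistic value iteration.** Jin et al. (2021) introduced the elliptical bonus for offline linear MDPs. Variance weighting comes from Zhou et al. (2021) and Min et al. (2021). Xiong et al. (2023) observed that the analysis of Yin et al. (2022) omits the dependence between stages. They proved the bound $\widetilde O(\sqrt d\,J(\pi^\star)/\sqrt K)$ for trajectory data through a reference-advantage decomposition, an idea we also use. Di et al. (2024) extended that bound to nonlinear classes. It is the best guarantee we know for value iteration with arbitrary action spaces.

**Pessimism at the initial state.** Xie et al. (2021) and Zanette et al. (2021) penalize the value of a whole policy. The actor-critic method of the latter attains a mean-feature bound without variance weights; see also Golowich and Moitra (2024). Li et al. (2022) note that, in contextual bandits, the pointwise bonus exchanges the norm and the expectation but is valid for every test distribution. Tran et al. (2026) explain why pointwise bonuses are too conservative in sparse MDPs. These comparisons concern particular learning rules, whereas our lower bound covers every backward algorithm.

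**Calibration.** Forecasts that are unbiased for the decisions they induce are studied by Zhao et al. (2021) and Noarov et al. (2023). Our inner loop plays exponential weights against gradient descent. This follows the game-dynamics approach of Haghtalab et al. (2023) and is related to the reductions of Farina and Perdomo (2026). Our contribution here is to run these dynamics inside the confidence ellipsoid, where they yield a pessimistic value estimate with a logarithmic bonus multiplier.

### 1.2 Our contribution

Write $d_\kappa=\min\{d,\log(1/\kappa)\}$.

Theorem 3.4 shows that every backward algorithm can lose order $\sqrt{d_\kappa}\,J/\sqrt K$. This holds even when $\phi\ge0$, $M=O(H)$ and $K$ is arbitrarily large. In particular, Theorem 3.3 of Yin et al. (2022) does not hold (Corollary 3.6).

Theorem 3.2 gives a backward algorithm that matches the lower bound, so that $\sqrt d$ multiplies only $M$. Together, the two theorems identify the minimax rate, including its logarithmic dependence on $\kappa$ (Corollary 3.5).

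## 2 Preliminaries

### 2.1 Problem settings

**Linear MDPs.** An MDP has state space $\mathcal S$, action space $\mathcal A$, horizon $H$ and initial distribution $d_1$. For a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, its transitions and mean rewards are
$$P_h(\cdot\mid s,a)=\langle\phi(s,a),\nu_h(\cdot)\rangle,\qquad r_h(s,a)=\langle\phi(s,a),\theta_h\rangle,$$
with $\|\phi\|\le1$, $\|\theta_h\|\le1$ and $\int\|d\nu_h\|\le\sqrt d$. Observed rewards lie in $[0,1]$. Given $(s_h,a_h)$, the reward and the next state do not depend on the earlier history. Both spaces may be infinite. We assume that each set $\{\phi(s,a):a\in\mathcal A\}$ is compact, and that maximizers are chosen by a fixed measurable rule.

**Values.** Policies are Markov and may be randomized. We write $v^\pi$ for the expected return, $v^\star$ and $V_h^\star$ for the optimal values, and $\mathcal T_hV=r_h+P_hV$. The law of $(s_h,a_h)$ under $\pi$ is $d_h^\pi$, with expectation $\mathbb E_{\pi,h}$. Further, $\|x\|_G^2=x^\top Gx$, $[x]_{[a,b]}$ denotes clipping, and $C,c$ are positive universal constants that may change between lines.

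**Offline learning setting.** The learner receives $K$ independent episodes generated by $\mu$ from $d_1$. Let $\mathcal D_{\ge h}=\{(s_t^k,a_t^k,r_t^k,s_{t+1}^k):t\ge h,\ k\in[K]\}$.

**Definition 2.1 (Backward algorithm).** An algorithm is *backward* if, for every $h$, its output $\widehat\pi_h$ is a function of $\mathcal D_{\ge h}$ and a random seed independent of the data. The seed may be shared between stages.

The definition places no restriction on the regression, the bonus or the running time. It includes VAPVI, VAPVI-I, and the algorithms of Jin et al. (2021), Xiong et al. (2023) and Di et al. (2024).

### 2.2 Assumptions

We use the coverage condition of Yin et al. (2022) and Xiong et al. (2023).

**Assumption 2.2 (Feature coverage).** For a known $\kappa>0$ and all $h$, $\Sigma_h:=\mathbb E_{\mu,h}[\phi\phi^\top]\succeq\kappa I$.

Taking traces gives $d\le1/\kappa$. The matrices in (1) are
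$$\Lambda_h=\mathbb E_{\mu,h}\big[\phi\phi^\top/\sigma_h^2\big],\qquad \sigma_h^2(s,a)=\max\{1,\mathrm{Var}_{P_h(\cdot\mid s,a)}V^\star_{h+1}\}.$$

## 3 Algorithm

Retuning the elliptical bonus does not give the right dependence on $d$. Recall that the *single-policy concentrability* is at most $C^\star$ if some optimal policy satisfies $d_h^{\pi^\star}\le C^\star d_h^\mu$ for all $h$.

**Example 3.1.** For all large $d$, there are two instances with $H=1$ and $C^\star=2$ with the following property. Consider any rule that maximizes the least-squares prediction minus a deterministic function of $\|\phi\|_{\Lambda_1^{-1}}$. For all large $K$, it has expected suboptimality $\Omega(d/\sqrt K)$ on one of the two instances (Appendix D.1).

**Motivation.** With many actions, the maximizer of a fitted linear function aligns with the estimation error. A small bonus fails to cover this bias. A bonus large enough to cover it is also charged at states where no such selection takes place. We therefore remove the bias by moving the fitted parameter. A parameter shift $\zeta$ changes the comparator's estimated value by $\langle\zeta,\mathbb E_{\pi,h}\phi\rangle$, so its cost is measured by $M$.

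### 3.1 Calibrated Pessimistic Value Iteration

The parameters $T,L,n,\ell,\beta$ are specified in Appendix A. Here $T\asymp d+\log(H/\delta)$ and $\beta^2\le C(d_\kappa+\log(H/\delta))$.

Divide the episodes into disjoint groups: $2T$ *batches* of size $n_b=\lfloor K/(4T)\rfloor$, and $3H$ *folds* $F_h^1,F_h^2,F_h^3$ of size $\lfloor K/(6H)\rfloor$. Let $\mathrm{LS}_h^i(Y)$ be the minimum-norm least-squares coefficient of a response $Y$ on $\phi(s_h,a_h)$ in fold $F_h^i$. In a response, $r_h$ is the observed reward and value functions are evaluated at $s_{h+1}$.

**Algorithm 1: Calibrated Pessimistic Value Iteration (CPVI).** Set $\widetilde V_{H+1}=\widehat V_{H+1}=0$. For $h=H,\dots,1$, perform the following steps.

1. *Pilot estimates.* Set
$$\widetilde V_h(s)=\Big[\max_a\langle\phi(s,a),\mathrm{LS}^1_h(r_h+\widetilde V_{h+1})\rangle\Big]_{[0,H-h+1]},$$
$$\widetilde\sigma_h^2=\Big[\langle\phi,\mathrm{LS}^1_h(\widetilde V_{h+1}^2)\rangle-\langle\phi,\mathrm{LS}^1_h(\widetilde V_{h+1})\rangle^2\Big]_{[1,H^2]}.$$
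Let $\widetilde\Lambda_h$ be the stage-$h$ average of $\phi\phi^\top/\widetilde\sigma_h^2$ over $F_h^1$, and let $G_h=n_bT\widetilde\Lambda_h/16$.

2. *Noisy Bellman updates.* For $t\in[2T]$, obtain $\widehat w_{h,t}$ by regressing $r_h+\widetilde V_{h+1}$ on $\phi(s_h,a_h)$ in batch $t$, with weights $\widetilde\sigma_h^{-2}$. Let $\widehat c_h=\mathrm{LS}_h^2(\widehat V_{h+1}-\widetilde V_{h+1})$. Draw independent $Z_{h,t}\sim\mathcal N(0,I_d)$ and set
$$y_t=\widehat w_{h,t}+\widehat c_h+(n_b\widetilde\Lambda_h)^{-1/2}Z_{h,t}.$$

3. *Tests.* For $j\in[L]$ let $\varrho_j=2^j/\sqrt K$. Let $a_j(s,w)$ maximize $\langle w,\phi(s,a)\rangle$ subject to $\|\phi(s,a)\|_{G_h^{-1}}\le\varrho_j$, and put
$$f_{s,j}(w)=\phi(s,a_j(s,w))/\varrho_j.$$
If no action satisfies the constraint, call $j$ infeasible at $s$ and put $f_{s,j}=0$. The *test states* are the first $n$ stage-$h$ states of $F_h^3$. They give $nL$ functions $f_i$, indexed by $i\in[n]\times[L]$.

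4. *Calibration.* Let $w_1=\frac1T\sum_{t=T+1}^{2T}y_t$ and $W=\{w:\|w-w_1\|_{G_h}\le\sqrt T\}$. For $t=1,\dots,T$, draw $i_t\sim q_t$ and update:
$$q_t(i)\propto\exp\Big(\frac{\sqrt\ell}{T}\sum_{\tau<t}\langle w_\tau-y_\tau,f_i(w_\tau)\rangle\Big),\qquad w_{t+1}=\Pi_W\big(w_t-G_h^{-1}f_{i_t}(w_t)\big).\tag{2}$$
Here $\Pi_W$ is the projection in the norm $\|\cdot\|_{G_h}$.

5. *Pessimistic update.* Set
$$\widehat V_h(s)=\max_{j\text{ feasible}}\Big\{\frac1T\sum_{t=1}^T\langle w_t,\phi(s,a_j(s,w_t))\rangle-\beta\varrho_j\Big\}.\tag{3}$$
With $j(s)$ the maximizer, $\widehat\pi_h$ plays $a_{j(s)}(s,w_t)$ for a uniformly random $t\in[T]$.

If $\widetilde\Lambda_h$ is singular or no $j$ is feasible, set $\widehat V_h(s)=0$ and play a fixed action. CPVI is backward. Apart from linear algebra, it uses polynomially many linear maximizations over the actions of a single state, with at most one ellipsoidal constraint.

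### 3.2 Main result

**Theorem 3.2.** *Let $\delta\in(0,1/2]$ and $\iota=\log(2H/(\kappa\delta))$. Suppose Assumption 2.2 holds and $K\ge C_0H^{15}\iota^6/\kappa^6$, where $C_0$ is a sufficiently large universal constant. With probability at least $1-\delta$, the output of CPVI satisfies, for every policy $\pi$,*
$$v^\pi-v^{\widehat\pi}\le\frac{C}{\sqrt K}\Big(\sqrt{d+\log(H/\delta)}\;M(\pi)+\sqrt{d_\kappa+\log(H/\delta)}\;J(\pi)\Big).$$

The bound does not depend on the number of states or actions, and it contains no factor $\log K$. The proof is in Appendix B.

**Corollary 3.3.** *If in addition the single-policy concentrability is at most $C^\star$, then with probability at least $1-\delta$,*
$$v^\star-v^{\widehat\pi}\le C\sqrt{dH^3C^\star\iota/K}.$$

**Comparing to Yin et al. (2022) and Xiong et al. (2023).** Since $M\le J$, Theorem 3.2 recovers the leading term $\widetilde O(\sqrt d\,J/\sqrt K)$. It improves that term by $\min\{J/M,\sqrt d\}$, up to logarithms. In the setting of Corollary 3.3, the earlier bound gives $\widetilde O(d\sqrt{H^3C^\star/K})$, and Example 3.1 shows that this loss comes from the form of the bonus. The result of Xiong et al. has other advantages. It needs only $K\ge\widetilde\Omega(d^2H^6/\kappa)$, it holds from every initial state, and its policy can be deterministic.

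**Comparing to Zanette et al. (2021).** For finite action spaces, their method has leading term $\widetilde O(H\sqrt{d/K})\sum_h\|\mathbb E_{\pi,h}\phi\|_{\Sigma_h^{-1}}$, after rescaling values to $[0,H]$. There is no analogue of $J$ in this bound. Their critic optimizes over all stages jointly, so the method is not backward. The next result shows that this difference is essential.

### 3.3 The limit of backward algorithms

Fix $d$ and $H$. Let $\mathcal C(A,B,\kappa)$ be the class of linear MDPs, together with behavior policies, that have $\phi\ge0$, satisfy Assumption 2.2, and admit an optimal policy with
$$M(\pi^\star)\le HA,\qquad J(\pi^\star)\le HB.$$

**Theorem 3.4 (Lower bound).** *Let $d\ge8$, $H\ge2$, $4\le A\le B$, $\kappa\le(16dB^2)^{-1}$ and $K\ge d/\kappa$. Put*
$$m=\min\Big\{d-2,\ \Big\lfloor\log_4\frac1{4d\kappa B^2}\Big\rfloor\Big\}\ge1.$$
*For every backward algorithm, even one that knows $d_1$ and $\mu$, there is an instance in $\mathcal C(A,B,\kappa)$ on which, with probability at least $1/8$,*
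$$v^\star-v^{\widehat\pi}\ge\frac{H}{320\sqrt K}\max\big\{A\sqrt{d-2},\ B\sqrt m\big\}.$$

The first term is the familiar bound of Zanette et al. (2021) and Yin et al. (2022), which we verify for this class. The second term is new. The proof is in Appendix C.

Let $\mathcal R_K$ be the infimum of all $\varepsilon$ such that some backward algorithm is $\varepsilon$-optimal with probability at least $0.9$ on every instance of $\mathcal C(A,B,\kappa)$.

**Corollary 3.5 (Minimax rate).** *Let $d\ge8$, $4\le A\le B$, $\kappa\le(16dB^2)^{-2}$ and $2\le H\le e^{d_\kappa}$. Let $K$ satisfy the condition of Theorem 3.2 with $\delta=0.1$. Then, up to universal constants,*
$$\mathcal R_K\asymp\frac{H}{\sqrt K}\Big(A\sqrt d+B\sqrt{\min\{d,\log(1/\kappa)\}}\Big).$$

For the remaining values of $\kappa$ and $H$ allowed in Theorem 3.4, the two bounds agree within a factor $C\sqrt{\log(H/\kappa)}$. When $\kappa$ is exponentially small in $d$, the coefficient $\sqrt d$ of VAPVI is optimal among backward algorithms, however small $M/J$ is.

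**Corollary 3.6.** *The guarantee in Theorem 3.3 of Yin et al. (2022) fails for VAPVI-I and for every other backward algorithm, already for $H=2$ and $d=10$.*

The gap in their proof can be located. In their notation, the normal equations of the ridge regression reduce the data-dependent part of the VAPVI-I bonus to $\phi^\top|\lambda\widehat\Lambda_h^{-1}\widehat w_h|$, which has order $1/K$. The estimation error, of order $1/\sqrt K$, lies in term (iii) of their Lemma D.1. That term is bounded with a martingale inequality, but its summands are not martingale differences.

## 4 Proof Overview

For the lower bound, each stage after the first has a *choice state* whose best action is a hidden vector $u_h$ of $m$ signs. The optimal policy visits this state as often as a *mirror state* that contributes the feature $-u_h$. The two contributions cancel in $M$. Under the behavior policy, all $2^m$ possible mirror states are equally likely, so $\mathcal D_{\ge h}$ reveals $u_h$ only through noisy rewards. Hiding one mirror state among $2^m$ limits its visitation probability to about $2^{-m}$. Keeping $J$ fixed then makes $\kappa$ proportional to $4^{-m}$, up to polynomial factors.

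For the upper bound, the main step is Lemma B.4. It shows that the iterates (2) overestimate the value of their own greedy decisions by only $O(\sqrt\ell)$ standard errors on average, at every test state. The iterates are determined by at most $T$ test states, so a sample compression argument extends this property to most states under $\mu$. In a linear MDP, every reachable state distribution has density at most $1/\kappa$ with respect to that of $\mu$. Thus $\mathrm{poly}(H,1/\kappa,\iota)$ test states suffice, and $\ell=O(\iota)$.

This argument needs the noise at stage $h$ to be independent of the computations at later stages, which fails for trajectory data. However, the regression errors for the fixed pilot targets are uncorrelated across stages. After the Gaussian smoothing in Step 2, a Lindeberg replacement lets us treat them as independent.

## 5 Discussion and Conclusion

A backward sweep cannot attain a guarantee that depends only on the mean feature. It can move the factor $\sqrt d$ onto the mean feature, leaving the coefficient $\sqrt{\min\{d,\log(1/\kappa)\}}$ on the expected norm. In the range of Corollary 3.5, neither coefficient can be reduced.

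The new lower bound concerns backward algorithms only. In the hard instances, the earlier transitions contain the information that these algorithms discard. On the algorithmic side, CPVI outputs a randomized policy and has a large burn-in, which we have not optimized. Determining the smallest sample size at which its guarantee is attainable is a natural next step.

# Appendix

## A Notation List

| Symbol | Definition |
|---|---|
| $\delta_0$ | $\delta/(80H)$ |
| $T$ | $\lceil2d+4\log(1/\delta_0)\rceil$ |
| $L$ | $\lceil\log_2(16H/\sqrt\kappa)\rceil$ |
| $\alpha$ | $\kappa^{3/2}/(32H\sqrt T)$ |
| $n$ | the least positive integer with $n\ge T+(T/\alpha)\log(nL/\delta_0)$ |
| $\ell$ | $\log(nL/\delta_0)$ |
| $\beta$ | $\min\{8\sqrt\ell,\,2\sqrt T\}$ |
| $\bar\varrho$ | $16H/\sqrt{\kappa K}$ |
| $\varepsilon_0$ | $C\kappa^{-1}\sqrt{H\iota/K}$, with $C$ from Lemma B.2 |
| $\varepsilon_1$ | $6\sqrt T\,\bar\varrho$ |

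Since $d\le1/\kappa$, we have $T\le C\iota/\kappa$, $n\le CH\iota^{5/2}/\kappa^3$ and $1\le\ell\le C\iota$. Hence $\beta^2\le C(d_\kappa+\log(H/\delta))$. Under the condition of Theorem 3.2, each fold has at least $n$ episodes and $K/8\le n_bT\le K/4$.

## B Proof of Theorem 3.2

The hypotheses of Theorem 3.2 are in force throughout this appendix.

### B.1 Some preparations

**Lemma B.1.** *(i) Every average $x$ of feature vectors satisfies $1\le\|x\|_{\Lambda_h^{-1}}\le H/\sqrt\kappa$. In particular, $M(\pi)\ge H$.*

*(ii) For every $\pi$, $h$ and measurable $E\subseteq\mathcal S$, we have $\mathbb P_\pi(s_h\in E)\le\mathbb P_\mu(s_h\in E)/\kappa$.*

*Proof.* (i) The upper bound follows from $\Lambda_h\succeq\kappa H^{-2}I$. The vector $e=\int d\nu_h$ satisfies $\langle\phi,e\rangle\equiv1$. Thus $\|e\|_{\Lambda_h}\le1$ and $1=\langle x,e\rangle\le\|x\|_{\Lambda_h^{-1}}$.

(ii) For $h=1$ the two laws agree. For later stages, use $\nu_h(E)=\Sigma_h^{-1}\mathbb E_{\mu,h}[\phi\,P_h(E\mid s,a)]$. For all $(s,a)$, this gives
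$$P_h(E\mid s,a)\le\|\nu_h(E)\|\le\mathbb P_\mu(s_{h+1}\in E)/\kappa.\qquad\square$$

**Lemma B.2.** *Let $Y$ be a function of the stage-$h$ transition, chosen independently of the fold $F_h^i$. Suppose $|Y|\le b$ and $\mathbb E[Y\mid s_h,a_h]=\langle\phi,w\rangle$. With probability at least $1-\delta_0$, $\|\mathrm{LS}_h^i(Y)-w\|\le b\varepsilon_0$.*

*Proof.* Apply Lemma E.1 twice, using the Frobenius norm for matrices. The empirical covariance is within $C\sqrt{H\iota/K}\le\kappa/2$ of $\Sigma_h$, so its inverse has norm at most $2/\kappa$. The empirical mean of $\phi\,(Y-\langle\phi,w\rangle)$ has norm at most $Cb\sqrt{H\iota/K}$. The regression error is the product of this inverse and this mean. $\square$

**Lemma B.3.** *With probability at least $1-\delta/4$ over the pilot folds $F_1^1,\dots,F_H^1$, the following hold for all $h$:*
$$\|\widetilde V_h-V_h^\star\|_\infty\le H^2\varepsilon_0,\qquad \mathrm{Var}(r_h+\widetilde V_{h+1}\mid s_h,a_h)\le4\widetilde\sigma_h^2,$$
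$$\tfrac12\Lambda_h\preceq\widetilde\Lambda_h\preceq2\Lambda_h,\qquad \Lambda_h^\circ:=\mathbb E_{\mu,h}[\phi\phi^\top/\widetilde\sigma_h^2]\succeq\tfrac45\Lambda_h.$$

*Proof.* The function $\widetilde V_{h+1}$ is independent of $F_h^1$, so Lemma B.2 applies to the three regressions in Step 1. Each stage adds at most $H\varepsilon_0$ to the value error, which proves the first claim.

The conditional variances of $\widetilde V_{h+1}$ and $V^\star_{h+1}$ therefore differ by at most $4H^3\varepsilon_0$. The two moment regressions add at most $4H^2\varepsilon_0$. So $|\widetilde\sigma_h^2-\sigma_h^2|\le8H^3\varepsilon_0\le1/4$, and hence $\frac34\sigma_h^2\le\widetilde\sigma_h^2\le\frac54\sigma_h^2$. This gives the bound on $\Lambda_h^\circ$, and also
$$\mathrm{Var}(r_h+\widetilde V_{h+1}\mid s_h,a_h)\le\tfrac12+2(\sigma_h^2+\tfrac14)\le3\sigma_h^2\le4\widetilde\sigma_h^2.$$
By Lemma E.1, with probability at least $1-\delta_0$ the average of $\phi\phi^\top/\sigma_h^2$ over $F_h^1$ is within $\kappa/(4H^2)$ of $\Lambda_h$. The pointwise comparison of the weights then gives $\frac35\Lambda_h\preceq\widetilde\Lambda_h\preceq\frac53\Lambda_h$. The total failure probability is at most $4H\delta_0\le\delta/4$. $\square$

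From now on, fix pilot folds for which Lemma B.3 holds. Then $\frac K{256}\Lambda_h\preceq G_h\preceq\frac K{32}\Lambda_h$. With Lemma B.1(i), this gives
$$\|x\|_{G_h^{-1}}\le\frac{16}{\sqrt K}\|x\|_{\Lambda_h^{-1}}\quad(x\in\mathbb R^d),\qquad \varrho_1\le\|\phi(s,a)\|_{G_h^{-1}}\le\bar\varrho\le\varrho_L.\tag{4}$$

### B.2 Calibration

We state the next lemma in coordinates where $G_h=I$.

**Lemma B.4.** *Let the $f_i$ be any $nL$ measurable maps from $\mathbb R^d$ to the unit ball. Fix $\omega$ and $w_1$ with $\|w_1-\omega\|\le\sqrt T$. Let $y_t=\omega+\sqrt T g_t$ for $t\in[T]$, where the $g_t$ are independent centered Gaussian vectors with covariances at most $I$. With probability at least $1-2\delta_0$, the iterates (2) satisfy*
$$\max_i\frac1T\sum_{t=1}^T\langle w_t-\omega,f_i(w_t)\rangle\le8\sqrt\ell.$$

*Proof.* Put $\eta=\sqrt\ell/T$ and
$$e_{i,t}=\langle w_t-\omega,f_i(w_t)\rangle,\qquad \widehat e_{i,t}=e_{i,t}-\sqrt T\langle g_t,f_i(w_t)\rangle.$$
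Both $w_t$ and $\omega$ lie in $W$, so $|e_{i,t}|\le2\sqrt T$. Projection onto $W$ gives $\|w_{t+1}-\omega\|^2\le\|w_t-\omega\|^2-2e_{i_t,t}+1$. Summing over $t$,
$$\sum_{t=1}^Te_{i_t,t}\le T.\tag{5}$$

Let $\Phi_t=\sum_i\exp(\eta\sum_{\tau\le t}\widehat e_{i,\tau})$, so that $\Phi_t/\Phi_{t-1}=\sum_iq_t(i)e^{\eta\widehat e_{i,t}}$. Let $\bar e_t=\sum_iq_t(i)e_{i,t}$, and let $\mathbb E_t$ denote expectation given the rounds before $t$. The Gaussian moment generating function and Hoeffding's lemma give
$$\mathbb E_t\frac{\Phi_t}{\Phi_{t-1}}\le e^{\eta^2T/2}\,e^{\eta\bar e_t+2\eta^2T},\qquad \mathbb E_t\,e^{-\eta e_{i_t,t}}\le e^{-\eta\bar e_t+2\eta^2T}.$$
Given the past, $g_t$ and $i_t$ are independent, so these bounds multiply. Iterating over $t$,
$$\mathbb E\Big[\Phi_T\exp\Big(-\eta\sum_te_{i_t,t}\Big)\Big]\le nL\,e^{4.5\eta^2T^2}=nL\,e^{4.5\ell}.$$
By (5), $\mathbb E\Phi_T\le nL\,e^{4.5\ell+\sqrt\ell}$. Markov's inequality gives $\Phi_T\le e^{6.5\ell}$ with probability at least $1-\delta_0$. On this event, $\frac1T\sum_t\widehat e_{i,t}\le6.5\sqrt\ell$ for all $i$.

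Finally, $\frac1T\sum_t(e_{i,t}-\widehat e_{i,t})=T^{-1/2}\sum_t\langle g_t,f_i(w_t)\rangle$ is $1$-subgaussian, because $w_t$ is determined before round $t$. It is at most $\sqrt{2\ell}$ for all $i$ with probability at least $1-\delta_0$. Since $6.5+\sqrt2<8$, the lemma follows. $\square$

### B.3 The Gaussian experiment

Define $w_h^\circ$ by $\langle\phi,w_h^\circ\rangle=\mathcal T_h\widetilde V_{h+1}$, and put
$$\omega_h=w_h^\circ+\widehat c_h,\qquad X_{h,t}=(n_b\widetilde\Lambda_h)^{1/2}(\widehat w_{h,t}-w_h^\circ)+Z_{h,t}.$$
At stage $h$ we then have
$$G_h^{1/2}(y_t-\omega_h)=\sqrt T\,X_{h,t}/4.\tag{6}$$
With the pilot folds fixed, the output depends on the batches and the added noise only through $X=(X_{h,t})_{h,t}$.

**Lemma B.5.** *Replace the $X_{h,t}$ by independent centered Gaussian vectors with covariances at most $16I$, independent of the remaining randomness. With probability at least $1-\delta/16$, every policy $\pi$ satisfies*
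$$v^\pi-v^{\widehat\pi}\le\frac{32\sqrt T\,M(\pi)+32\beta J(\pi)+3H}{\sqrt K}.\tag{7}$$

*Proof.* **Step 1: the ellipsoid contains the target.** Fix $h$. Condition on the computations at later stages and on $F_h^2$, which fixes $\omega_h$. By (6), $G_h^{1/2}(w_1-\omega_h)$ is a centered Gaussian vector with covariance at most $I$. With probability at least $1-\delta_0$, its norm is at most $\sqrt d+\sqrt{2\log(1/\delta_0)}\le\sqrt T$. Condition on such a $w_1$. Then
$$\|w_t-\omega_h\|_{G_h}\le2\sqrt T\quad\text{for all }t.\tag{8}$$
This conditioning does not change the joint law of $X_{h,1},\dots,X_{h,T}$ and the test states.

**Step 2: few states are overestimated.** Call $s$ *bad* if $\frac1T\sum_t\langle w_t-\omega_h,f_{s,j}(w_t)\rangle>\beta$ for some $j$. If $\beta=2\sqrt T$, then (8) shows that no state is bad. Otherwise $\beta=8\sqrt\ell$, and Lemma B.4 shows that no test state is bad with probability at least $1-2\delta_0$.

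We pass to the population by sample compression (Floyd and Warmuth, 1995). Fix one of the $(nL)^T$ possible index sequences $(i_1,\dots,i_T)$. The iterates it generates, and hence its bad set, depend only on the at most $T$ test states that it names. The other test states are independent draws from the stage-$h$ state law of $\mu$. So the probability that its bad set has measure above $\alpha$ but contains no test state is at most $e^{-\alpha(n-T)}\le e^{-T\ell}$. A union bound costs $(nL)^Te^{-T\ell}\le\delta_0$. Outside these failure events,
$$\mathbb P_\mu(s_h\text{ is bad})\le\alpha.\tag{9}$$

Lemma B.2 also applies to $\widehat c_h$, because $\widehat V_{h+1}$ is independent of $F_h^2$. We work on the intersection of all these events over $h$, which has probability at least $1-5H\delta_0=1-\delta/16$.

**Step 3: two bounds on $\widehat V_h$.** Let $\bar w_h=\frac1T\sum_{t\le T}w_t$. By (4), every $(s,a)$ has an index $j$ with $\|\phi(s,a)\|_{G_h^{-1}}\le\varrho_j\le2\|\phi(s,a)\|_{G_h^{-1}}$. Using this $j$ in (3) gives
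$$\widehat V_h(s)\ge\langle\bar w_h,\phi(s,a)\rangle-2\beta\|\phi(s,a)\|_{G_h^{-1}}.\tag{10}$$
In the other direction, take $j=j(s)$. The definition of a bad state, together with (4) and (8), gives
$$\begin{aligned}\widehat V_h(s)-\mathbb E_{a\sim\widehat\pi_h(s)}\langle\omega_h,\phi(s,a)\rangle&=\frac1T\sum_t\langle w_t-\omega_h,\phi(s,a_j(s,w_t))\rangle-\beta\varrho_j\\&\le2\sqrt T\,\bar\varrho\;\mathbf 1\{s\text{ is bad}\}.\end{aligned}\tag{11}$$
Since $\beta\le2\sqrt T$, inequalities (8), (10) and (11) imply
$$\Big|\widehat V_h(s)-\max_a\langle\omega_h,\phi(s,a)\rangle\Big|\le\varepsilon_1\quad\text{for all }s.\tag{12}$$

**Step 4: the correction is accurate.** We prove by backward induction that
$$\|\langle\phi,\omega_h\rangle-\mathcal T_h\widehat V_{h+1}\|_\infty\le K^{-1/2},\qquad\|\widehat V_h-V_h^\star\|_\infty\le2(H-h+1)\varepsilon_1.\tag{13}$$
The second claim is trivial at $H+1$. Suppose it holds at $h+1$. Then $\|\widehat V_{h+1}-\widetilde V_{h+1}\|_\infty\le2H\varepsilon_1+H^2\varepsilon_0$. The first quantity in (13) is the prediction error of $\widehat c_h$, so Lemma B.2 bounds it by
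$$\varepsilon_0(2H\varepsilon_1+H^2\varepsilon_0)\le\frac{CH^3\iota}{\kappa^2K}\le K^{-1/2}.$$
The second claim at $h$ now follows from (12) and $K^{-1/2}\le\varepsilon_1$.

**Step 5: summation.** For every policy $\pi$, telescoping gives
$$v^\pi-\mathbb E_{d_1}\widehat V_1=\sum_{h=1}^H\mathbb E_{\pi,h}\big[\mathcal T_h\widehat V_{h+1}-\widehat V_h\big].$$
By (10) and (13), the $h$-th term is at most
$$\langle\omega_h-\bar w_h,\mathbb E_{\pi,h}\phi\rangle+2\beta\,\mathbb E_{\pi,h}\|\phi\|_{G_h^{-1}}+K^{-1/2}.$$
By (8), the inner product is at most $2\sqrt T\|\mathbb E_{\pi,h}\phi\|_{G_h^{-1}}$.

For the policy $\widehat\pi$, combine (9), (11), (13) and Lemma B.1(ii). Its $h$-th term is at least
$$-K^{-1/2}-2\sqrt T\,\bar\varrho\,\alpha/\kappa=-2K^{-1/2}.$$
Subtracting the two telescoping identities and applying (4) proves (7). $\square$

### B.4 Returning to trajectory data

For episode $k$, let $\phi_h^k=\phi(s_h^k,a_h^k)$ and
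$$\zeta_h^k=\frac{\phi_h^k\big(r_h^k+\widetilde V_{h+1}(s_{h+1}^k)-\langle\phi_h^k,w_h^\circ\rangle\big)}{\widetilde\sigma_h^2(s_h^k,a_h^k)}.$$
We have $\|\zeta_h^k\|\le H$. For each $k$, these vectors are martingale differences in $h$. Lemma B.3 gives $\mathrm{Cov}(\zeta_h^k)\preceq4\Lambda_h^\circ$.

Put $U_h=\widetilde\Lambda_h^{1/2}(\Lambda_h^\circ)^{-1}$, so that $\|U_h\|\le CH/\sqrt\kappa$. For an episode $k$ in batch $t$, define $\xi_k\in\mathbb R^{2THd}$ to have block $(h,t)$ equal to $n_b^{-1/2}U_h\zeta_h^k$ for each $h$, and all other blocks zero. These $2Tn_b$ vectors are independent and centered, and
$$\|\xi_k\|\le b:=CH^{5/2}/\sqrt{\kappa n_b}.$$
By the martingale property, the covariance of $\sum_k\xi_k$ is block diagonal. Each block is at most $4\widetilde\Lambda_h^{1/2}(\Lambda_h^\circ)^{-1}\widetilde\Lambda_h^{1/2}\preceq10I$.

Define $\Delta$ by $X=\sum_k\xi_k+\Delta+Z$. Let $\widehat\Lambda_{h,t}$ and $\bar\zeta_{h,t}$ be the averages of $\phi\phi^\top/\widetilde\sigma_h^2$ and $\zeta_h^k$ over batch $t$. By Lemma E.1, with probability at least $1-\delta/4$, for all $h$ and $t$,
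$$\|\widehat\Lambda_{h,t}-\Lambda_h^\circ\|\le C\sqrt{\iota/n_b}\le\frac{\kappa}{4H^2},\qquad\|\bar\zeta_{h,t}\|\le CH\sqrt{\iota/n_b}.$$
On this event $\|\widehat\Lambda_{h,t}^{-1}\|\le2H^2/\kappa$ and $\widehat w_{h,t}-w_h^\circ=\widehat\Lambda_{h,t}^{-1}\bar\zeta_{h,t}$. Therefore
$$\|\Delta_{h,t}\|=\sqrt{n_b}\,\big\|U_h(\Lambda_h^\circ-\widehat\Lambda_{h,t})\widehat\Lambda_{h,t}^{-1}\bar\zeta_{h,t}\big\|\le\frac{CH^4\iota}{\kappa^{3/2}\sqrt{n_b}}.$$
With $\lambda=\log(16/\delta)$, we obtain
$$2Tn_b(b\sqrt\lambda)^3\le C\sqrt{\frac{T^3H^{15}\iota^3}{\kappa^3K}},\qquad\sqrt\lambda\,\|\Delta\|\le C\sqrt{\frac{T^2H^9\iota^3}{\kappa^3K}}.$$
Since $T\le C\iota/\kappa$, both are below the constant $c$ of Lemma E.2 when $C_0$ is large.

Let $\Psi(x)$ be the probability that (7) fails for some $\pi$ when $X=x$. This probability is over the folds $F_h^2,F_h^3$ and the seeds used to draw the indices $i_t$, all of which are independent of $X$.

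Let $\Gamma$ be a centered Gaussian vector with the covariance of $\sum_k\xi_k$, independent of $Z$. The blocks of $\Gamma+Z$ are independent and have covariances at most $11I$. Lemma B.5 thus gives $\mathbb E\Psi(\Gamma+Z)\le\delta/16$. By Lemma E.2,
$$\mathbb E\Psi(X)\le4\Big(\frac\delta{16}+\frac\delta{16}\Big)+\frac\delta4=\frac{3\delta}4.$$
Adding the failure probability of Lemma B.3 shows that (7) holds for all $\pi$ with probability at least $1-\delta$. Theorem 3.2 follows from $H\le M(\pi)$ and the bounds on $T$ and $\beta$ in Appendix A. $\square$

## C Proof of the Lower Bound, Theorem 3.4

### C.1 Construction

The rewards are indexed by a hypercube, as in Zanette et al. (2021). The mirror states and the transitions that conceal them are the new ingredients. Let $D=d-2$. We use one construction with two choices of parameters.

| Family | $m_0$ | $p$ | $p'$ | $R$ |
|---|---|---|---|---|
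| mirror | $m$ | $2^{-m-1}$ | $p$ | $B$ |
| plain | $D$ | $1/(4\sqrt D)$ | $0$ | $A$ |

Put
$$\gamma=\frac{16p^2m_0}{R^2},\qquad\epsilon=\frac1{10\sqrt{\gamma K}}.$$
Thus $\gamma=m4^{1-m}/B^2$ in the mirror family and $\gamma=1/A^2$ in the plain family. In both, $p\le1/4$ and $16d\kappa\le\gamma\le1/16$. Since $K\ge d/\kappa$, it follows that $\epsilon D\le1/40$.

**State and action spaces.** Let $\mathcal U=\{\pm1\}^{m_0}\times\{0\}^{D-m_0}$. The states are a neutral state $\mathsf o$, a choice state $\mathsf c$, and the elements of $\mathcal U$. Every episode starts at $\mathsf o$. An action is a pair $(b,z)\in\{0,1\}\times\{-1,0,1\}^D$.

**Feature map.** Define
$$x(s,b,z)=\begin{cases}z&\text{if }b=0\text{ or }s=\mathsf c,\\0&\text{if }b=1\text{ and }s=\mathsf o,\\s&\text{if }b=1\text{ and }s\in\mathcal U,\end{cases}\qquad\phi=\frac1{\sqrt2}\Big(1-b,\ b,\ \frac{\mathbf 1+x}{2\sqrt D}\Big).\tag{14}$$
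Then $\phi\ge0$ and $\|\phi\|\le1$. We compute with $\psi=(1-b,b,x)=S\phi$, where $S$ is the invertible linear map
$$S(t_1,t_2,t)=\big(\sqrt2t_1,\ \sqrt2t_2,\ 2\sqrt{2D}\,t-\sqrt2(t_1+t_2)\mathbf 1\big).$$
We have $\|S(t_1,t_2,t)\|^2\le(2+8D)(t_1^2+t_2^2)+16D\|t\|^2$, so $\|S\|^2\le16D$.

**Transition kernel.** An instance is indexed by $u=(u_2,\dots,u_H)\in\mathcal U^{H-1}$. Set $u_1=0$, and let $u_{H+1}$ be a fixed element of $\mathcal U$. Let
$$\rho=\tfrac12\delta_{\mathsf o}+\tfrac14\delta_{\mathsf c}+\tfrac14\mathrm{Unif}(\mathcal U).$$
Action $(b,z)$ at stage $h$ leads to the distribution $P_h^b$, where
$$P_h^1=(1-p-p')\delta_{\mathsf o}+p\,\delta_{\mathsf c}+p'\delta_{-u_{h+1}},\qquad P_h^0=2\rho-P_h^1.$$
Since $p\le1/4$ and $p'\le2^{-m_0-1}$, both are probability distributions. Both give mass at least $p$ to $\mathsf c$. The kernel is linear with $\nu_h=\sqrt2(P_h^0,P_h^1,0)$, and $\int\|d\nu_h\|\le2\sqrt2\le\sqrt d$.

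**Reward observations.** Rewards are Bernoulli, conditionally independent of the next state, with mean
$$r_h=\tfrac14+\tfrac b4+\epsilon\langle u_h,x\rangle.$$
This is linear with $\theta_h=S^\top(\frac14,\frac12,\epsilon u_h)$, and
$$\|\theta_h\|^2\le2\big(\tfrac14+\tfrac1{40}\big)^2+2\big(\tfrac12+\tfrac1{40}\big)^2+8(\epsilon D)^2<1.$$

**Offline data collection.** At stage $1$, the behavior policy draws $b$ uniformly. At later stages it takes $b=\mathbf 1\{s=\mathsf o\}$. If $b=1$, it takes $z=0$. If $b=0$, it draws $z$ uniformly from $\{\pm1\}^D$ with probability $2\gamma$, and otherwise takes $z=0$. The feature map, $d_1$ and $\mu$ do not depend on $u$.

### C.2 Membership in the class

Under $\mu$, if $b_h$ is uniform, then $s_{h+1}$ has law $\frac12(P_h^0+P_h^1)=\rho$. Since $\rho(\mathsf o)=1/2$, the bit $b_{h+1}$ is uniform as well. By induction, for every $u$,
$$s_h\sim\rho\quad(h\ge2),\qquad\mathbb E_{\mu,h}[\psi\psi^\top]=\mathrm{diag}\big(\tfrac12,\tfrac12,\gamma I_D\big)\quad(h\ge1).\tag{15}$$
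Hence $\Sigma_h\succeq\frac\gamma{16D}I\succeq\kappa I$.

We next show by backward induction that $\max V_h^\star-\min V_h^\star\le2\epsilon m_0\le1/20$. Given this at $h+1$, the optimal action values are
$$Q_h^\star(s,b,z)=\text{const}_h+b\,g_h+\epsilon\langle u_h,x(s,b,z)\rangle,\qquad g_h=\tfrac14+(P_h^1-P_h^0)V_{h+1}^\star\ge\tfrac15.\tag{16}$$
Since $g_h>2\epsilon m_0$, the action $(1,u_h)$ is optimal at every state. This also proves the claim at $h$. Consequently $\sigma_h\equiv1$ and $\Lambda_h=\Sigma_h$.

Let $\pi^\star$ always play $(1,u_h)$. At stage $1$ it has $x=0$. At a stage $h\ge2$ it has $x=u_h$ with probability $p$, $x=-u_h$ with probability $p'$, and $x=0$ otherwise. The norms in (1) are invariant under $S$, so (15) gives
$$\mathbb E_{\pi^\star,h}\|\phi\|_{\Lambda_h^{-1}}\le\sqrt2+2p\sqrt{m_0/\gamma}=\sqrt2+R/2\le R.$$
In the plain family, $M(\pi^\star)\le J(\pi^\star)\le HA\le HB$. In the mirror family, $J(\pi^\star)\le HB$ and $\mathbb E_{\pi^\star,h}\psi=(0,1,0)$, so $M(\pi^\star)=\sqrt2H\le HA$. Both families lie in $\mathcal C(A,B,\kappa)$.

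### C.3 Reduction to testing

Let $\bar z_h\in[-1,1]^D$ be the mean of $z$ under $\widehat\pi_h(\cdot\mid\mathsf c)$. By (16), any action $(b,z)$ at $\mathsf c$ satisfies $V_h^\star-Q_h^\star\ge\epsilon\sum_{i\le m_0}(1-u_{h,i}z_i)$ for $h\ge2$. Every policy visits $\mathsf c$ at each such stage with probability at least $p$. Therefore
$$v^\star-v^{\widehat\pi}=\sum_{h=1}^H\mathbb E_{\widehat\pi,h}[V_h^\star-Q_h^\star]\ \ge\ Y:=p\epsilon\sum_{h=2}^H\sum_{i=1}^{m_0}(1-u_{h,i}\bar z_{h,i}).\tag{17}$$

Fix $h\ge2$ and $i\le m_0$. Consider two instances that differ only in the sign $u_{h,i}$. By (15), $s_h$ has the same law in both. The kernels $P_h,\dots,P_H$ do not involve $u_h$. So the two laws of $\mathcal D_{\ge h}$ differ only through the conditional law of the stage-$h$ rewards.

In each episode, these rewards differ only when $x\ne0$, which has probability $\gamma$. The two Bernoulli means then lie in $[0.2,0.3]$ and differ by $2\epsilon$. Their KL divergence is at most $(2\epsilon)^2/0.16=25\epsilon^2$. The KL divergence between the two laws of $\mathcal D_{\ge h}$ is thus at most $25K\gamma\epsilon^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$.

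Now draw $u$ uniformly. The algorithm is backward, so $\bar z_{h,i}\in[-1,1]$ is a function of $\mathcal D_{\ge h}$ and an independent seed. Averaging over the pairs above gives $\mathbb E[u_{h,i}\bar z_{h,i}]\le1/2$.

Put $Y_0=p\epsilon m_0(H-1)$. Then $0\le Y\le2Y_0$ and $\mathbb EY\ge Y_0/2$, so $\mathbb P(Y\ge Y_0/4)\ge1/8$. This inequality also holds for at least one fixed $u$. Finally,
$$\frac{Y_0}4=\frac{(H-1)R\sqrt{m_0}}{160\sqrt K}\ge\frac{HR\sqrt{m_0}}{320\sqrt K}.$$
Choosing the family with the larger value of $R\sqrt{m_0}$ proves the theorem. $\square$

## D Remaining Derivations

### D.1 Example 3.1

Use features $\psi=(1-b,b,x)$ with $D=d-2$, normalized as in (14). The state $(\tau,z)$ is uniform on $\{1,2\}\times\{\pm1\}^D$. The *safe* action has $b=0$ and $x=0$. Each $a\in\{\pm1\}^D$ is a *risky* action with $b=1$. It has $x=a$ if $\tau=1$, and $x=z$ if $\tau=2$.

The behavior policy plays the safe action or $a=z$, each with probability $1/2$. Rewards are Bernoulli with mean $\frac12\pm bD/(10\sqrt K)$, and the sign distinguishes the two instances. Both have $C^\star=2$ and $\mathbb E_\mu\psi\psi^\top=\frac12I$.

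All risky actions have the same norm, so the bonus disadvantages them by a common amount $\Gamma/\sqrt K$. As $K\to\infty$, the least-squares error multiplied by $\sqrt K$ converges to $\mathcal N(0,\frac12I)$. With high probability for large $D$, the predicted advantage of the best risky action, multiplied by $\sqrt K$, is therefore:

- $\pm D/10+D/\sqrt\pi+o(D)$ when $\tau=1$, because maximizing over $a$ produces the $\ell_1$ norm of the error;
- $\pm D/10+o(D)$ when $\tau=2$, for most $z$.

If $\Gamma\le D/4$, the rule plays a risky action at $\tau=1$ in the negative instance. If $\Gamma>D/4$, it plays the safe action at most states with $\tau=2$ in the positive instance. Either mistake costs $D/(10\sqrt K)$ on a constant fraction of states. $\square$

### D.2 Corollary 3.3

Let $\bar\sigma_h^2=\mathbb E_{\pi^\star,h}\sigma_h^2$. Concentrability gives $\mathbb E_{\pi^\star,h}[\phi\phi^\top/\sigma_h^2]\preceq C^\star\Lambda_h$. By Cauchy–Schwarz, for every $w$,
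$$\langle w,\mathbb E_{\pi^\star,h}\phi\rangle^2\le C^\star\bar\sigma_h^2\|w\|_{\Lambda_h}^2,\qquad\big(\mathbb E_{\pi^\star,h}\|\phi\|_{\Lambda_h^{-1}}\big)^2\le C^\star\bar\sigma_h^2\,d.$$
The law of total variance gives $\sum_h\bar\sigma_h^2\le H+H^2$. Hence $M(\pi^\star)\le\sqrt{2C^\star H^3}$ and $J(\pi^\star)\le\sqrt{2dC^\star H^3}$. Substitute these into Theorem 3.2. $\square$

### D.3 Corollaries 3.5 and 3.6

For Corollary 3.5, the condition on $\kappa$ gives $1/(4d\kappa B^2)\ge4\kappa^{-1/2}$, so $m\ge d_\kappa/3$. Theorem 3.4 gives the lower bound, since $1/8>0.1$. Theorem 3.2 gives the upper bound, since $\log H\le d_\kappa\le d$. $\square$

For Corollary 3.6, take $H=2$, $d=10$, $A=4$, $\kappa=1/(160B^2)$ and $K=2B^{12}$, with $B$ a large integer. Choose the ridge parameter $\kappa/2$ and failure probability $1/20$. The hypotheses of Theorem 3.3 of Yin et al. (2022) then hold on all instances of Appendix C:

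- The features are non-negative.
- Their standardized noise bound satisfies $\xi\le H+1=3<\sqrt d$.
- Their sample size requirement is $\widetilde O(\kappa^{-5})=\widetilde O(B^{10})$, which each half of the data exceeds.

By Lemma E.1, their empirical weighted covariance is at least $K\Lambda_h/4$ with probability tending to one. Their higher-order term is $\widetilde O(B^2/K)$. The theorem would therefore give suboptimality at most $\mathrm{polylog}(B)/\sqrt K$ with probability at least $0.9$ on each instance. Theorem 3.4 gives an instance with suboptimality at least $B/(160\sqrt K)$ with probability at least $1/8$. These statements are incompatible for large $B$. $\square$

## E Auxiliary Lemmas

**Lemma E.1 (Pinelis, 1994, Theorem 3.5).** *Let $\xi_1,\dots,\xi_N$ be independent centered vectors in a Euclidean space, with $\|\xi_k\|\le b$. With probability at least $1-\delta'$,*
$$\Big\|\frac1N\sum_k\xi_k\Big\|\le b\sqrt{2\log(2/\delta')/N}.$$

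The next lemma is Lindeberg's replacement method with multiplicative error.

**Lemma E.2.** *There is a universal $c\in(0,1]$ with the following property. Let $\xi_1,\dots,\xi_N$ be as in Lemma E.1, and let $\Gamma$ be a centered Gaussian vector with the covariance of $\sum_k\xi_k$. Let $\Delta$ be any random vector, and let $Z$ be a standard Gaussian vector independent of all of these. Suppose $\lambda\ge1$ and $N(b\sqrt\lambda)^3\le c$. Then every measurable $\Psi$ with values in $[0,1]$ satisfies*
$$\mathbb E\Psi\Big(\sum_k\xi_k+\Delta+Z\Big)\le4\big(\mathbb E\Psi(\Gamma+Z)+e^{-\lambda}\big)+\mathbb P\big(\sqrt\lambda\,\|\Delta\|>c\big).$$

*Proof.* Let $F(x)=\mathbb E\Psi(x+Z)+e^{-\lambda}$. For a unit vector $v$,
$$\partial_v^jF(x)=\mathbb E\big[\Psi(x+Z)\,\mathrm{He}_j(\langle Z,v\rangle)\big],$$
where $\mathrm{He}_j$ is the $j$-th Hermite polynomial. Let $j\le3$. On the event $|\langle Z,v\rangle|\le2\sqrt\lambda$, the polynomial is at most $C\lambda^{j/2}$ in absolute value. By Cauchy–Schwarz, the complementary event contributes at most $Ce^{-\lambda}$. Thus $|\partial_v^jF|\le C\lambda^{j/2}F$. The case $j=1$ gives
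$$e^{-C\sqrt\lambda\|x'\|}\le F(x+x')/F(x)\le e^{C\sqrt\lambda\|x'\|}.\tag{18}$$

Let $\gamma_k$ be independent centered Gaussian vectors with the covariances of the $\xi_k$. Each covariance has trace at most $b^2$, so $\mathbb E\exp(\|\gamma_k\|^2/(4b^2))\le\sqrt2$. Let $U$ be independent of $\xi_k$ and $\gamma_k$. In a Taylor expansion around $U$, the first- and second-order terms have the same expectations for $\xi_k$ and $\gamma_k$. Using (18) and $b\sqrt\lambda\le1$,
$$\begin{aligned}\big|\mathbb EF(U+\xi_k)-\mathbb EF(U+\gamma_k)\big|&\le C\lambda^{3/2}\,\mathbb EF(U)\sum_{\chi\in\{\xi_k,\gamma_k\}}\mathbb E\big[\|\chi\|^3e^{C\sqrt\lambda\|\chi\|}\big]\\&\le C(b\sqrt\lambda)^3\,\mathbb EF(U).\end{aligned}$$
By (18) and Jensen's inequality, $\mathbb EF(U)\le C\,\mathbb EF(U+\gamma_k)$. Replacing the $\xi_k$ one at a time therefore gives, for small $c$,
$$\mathbb EF\Big(\sum_k\xi_k\Big)\le\big(1+C(b\sqrt\lambda)^3\big)^N\,\mathbb EF(\Gamma)\le2\,\mathbb EF(\Gamma).$$
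On the event $\sqrt\lambda\|\Delta\|\le c$, inequality (18) gives $F(\sum_k\xi_k+\Delta)\le2F(\sum_k\xi_k)$, again for small $c$. On its complement, use $\Psi\le1$. $\square$
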